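# A Short Regret Analysis of Distributed Online Gradient Descent with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Wang, Hong, Wang, Yuan and Shi (NeurIPS 2022) bounded the regret of projected distributed online gradient descent with difference compression (DC-DOGD). We give a short, self-contained proof of their main theorem, for the same algorithm and stepsizes and with a smaller leading constant. The proof consists of one telescoping sum and one induction, and it never introduces a projection error. It also allows a larger consensus stepsize, which improves the dependence on the compression ratio. One additive constant in the published strongly convex bound lacks a factor $N/2$. We prove the corrected bound for all stepsize offsets. We also prove the printed bound for a range of offsets and show that it is false for large ones.

## 1 Introduction

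Many learning systems receive their data as streams at separate machines, and each machine can talk only to its neighbors. Distributed online convex optimization models this situation. In round $t$, each of $N$ agents picks a point $x_i^t$ in a convex set $\mathcal K\subset\mathbb R^d$ and then learns its own convex loss $f_i^t$. Agent $j$ is judged on the losses of the whole network, through the regret

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x).\tag{1}$$

When bandwidth is scarce, messages have to be compressed. Tu et al. [1, Theorem 1] showed that DC-DOGD still attains regret $\mathcal O(\sqrt T)$ for convex losses and $\mathcal O(\ln T)$ for strongly convex losses. Their proof follows the average decision, which the projection perturbs. It therefore needs coupled estimates for the projection, consensus and compression errors, an eigenvalue computation for a $2\times2$ matrix, and a lemma on scalar recursions. Later papers redesign the algorithm to compensate for the projection error or to avoid it [7, 8]. This leads us to ask

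> *whether the projection needs any separate treatment in the analysis of DC-DOGD.*

**Contributions** We show that it does not.

- We prove the main theorem of [1] from two short lemmas. The projection cannot increase the distance to the comparator, the disagreement between agents, or the length of a step. We track only these quantities and the compression error, so the projection drops out of every estimate.
- The proof covers a range of consensus stepsizes that includes the one in [1]. This gives the bounds in Table 1 with no change to the update rule.
- The strongly convex bound in [1] has an additive term $\mu cD^2$ where its derivation gives $N\mu cD^2/2$. We determine, up to an absolute constant, how large the stepsize offset $c$ can be before the printed version fails.

Table 1: Order of the regret of DC-DOGD, with compression ratio $\omega$, spectral gap $\delta$, the smallest allowed offset $c$, and $T\ge c$

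| Analysis | convex losses | strongly convex losses |
|---|---|---|
| [1] | $(\omega^{-2}\delta^{-4}N^{1/2}+\omega^{-4}\delta^{-8})N\sqrt T$ | $(\omega^{-2}\delta^{-4}N^{1/2}+\omega^{-4}\delta^{-8})N\ln T$ |
| Here, same stepsizes | $\omega^{-2}\delta^{-4}N^{3/2}\sqrt T$ | $\omega^{-2}\delta^{-4}N^{3/2}\ln T$ |
| Here, retuned (Remark 1) | $\omega^{-1/2}\delta^{-1}N^{5/4}\sqrt T$ | $\omega^{-1}\delta^{-2}N^{3/2}\ln T$ |

**Related Work** DC-DOGD combines the distributed online gradient method of [2] with difference compression [3] in the form of CHOCO-Gossip [4]. Cao and Başar [5] studied this combination concurrently with [1], and the monograph [6, Chapter 7] also presents the regret bounds. Better rates are known for other algorithms. Yang et al. [7] use blocked updates and repeatedly compress the projection error, and they also prove lower bounds. Zhou et al. [8] obtain a simpler method by running CHOCO-Gossip on dual variables, which are never projected. Yang et al. [9] accelerate the gossip step and reach nearly optimal regret. These three upper bounds do not apply to DC-DOGD.

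Our tools have precedents. The closest is the work of Toghani and Uribe [10], who bound unsquared consensus and compression errors by induction for unconstrained compressed consensus. Summing the agents' squared distances to a comparator is classical for projected methods with exact communication [11]. The fact that projection does not increase disagreement is also known in that setting; compare the consensus analysis in [12]. The telescoping argument comes from [13, 14]. What we add is their combination with a bound on the compression error through the step length $\|X^{t+1}-X^t\|$, which removes the projection error altogether.

## 2 Full Information Feedback

This section fixes the model, recalls the algorithm, and states the bounds. The setting is that of [1].

**Graph** The $N\ge2$ agents are the nodes of a connected undirected graph. Its weight matrix $A=[a_{ij}]$ has $a_{ij}=0$ for distinct non-adjacent nodes.

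**Assumption 1.** *$A$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$.*

Write $\delta=1-|\lambda_2|\in(0,1]$ and $\beta=\|I_N-A\|_2\le2$.

**Compressor** Messages pass through a possibly random map $Q:\mathbb R^d\to\mathbb R^d$, which uses fresh randomness at every call.

**Assumption 2.** *There is $\omega\in(0,1]$ with $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for every $x$.*

### 2.1 Algorithm design

Let $P_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$.

**Algorithm 1** (DC-DOGD [1]). Start from $x_i^1=\hat x_i^1=0$. For $t=1,\dots,T$, agent $i$ takes $g_i^t=\nabla f_i^t(x_i^t)$ and computes

$$\hat x_i^{t+1}=\hat x_i^t+Q(x_i^t-\hat x_i^t),\qquad x_i^{t+1}=P_{\mathcal K}\Big(x_i^t+\gamma\sum_{k=1}^Na_{ik}(\hat x_k^{t+1}-\hat x_i^{t+1})-\eta_tg_i^t\Big).\tag{2}$$

Only the output of $Q$ is transmitted. The implementation in [1] stores the sum $s_i^t=\sum_ka_{ik}\hat x_k^t$ to save memory, and it produces the same iterates.

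### 2.2 Regret bounds

**Assumption 3.** *$\mathcal K$ is closed and convex, contains $0$, and has diameter at most $D$.*

**Assumption 4.** *Every $f_i^t$ is convex, and $\|\nabla f_i^t\|\le G$ on $\mathcal K$.*

**Assumption 5.** *Every $f_i^t$ is $\mu$-strongly convex on $\mathcal K$, where $\mu>0$.*

Closedness and $0\in\mathcal K$ are implicit in [1], which projects onto $\mathcal K$ and plays $0$ in the first round. The consensus stepsize and the regret constant in [1] are

$$\gamma_0=\frac{3\delta^3\omega^2(\omega+1)}{48(\delta^2+18\delta\beta^2+36\beta^2)\beta^2(\omega+2)(1-\omega)+4\delta^2(\beta^2+\beta)(\omega+2)(1-\omega)\omega+6\delta^3\omega},$$

$$H=4\sqrt3\Big(\sqrt N+\frac{2\sqrt3}{\gamma\delta}+1\Big)\Big(1+\frac1{\gamma\delta}+\frac1\omega\Big).$$

**Theorem 1.** *Under Assumptions 1–4, run Algorithm 1 with any $\gamma$ such that*

$$0<\gamma\le\omega,\qquad 20\gamma\beta^2\sqrt{1-\omega}\le\delta\omega,\tag{3}$$

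*and put $C=(6\sqrt N+11)/(\gamma\delta)$. The choice $\gamma=\gamma_0$ satisfies (3), and $C\le H$. The following bounds hold for every agent $j$ and every $T\ge1$.*

*(i) (Convex case) If $\eta_t=\frac{D}{G\sqrt{t+c}}$ with $c\ge\frac8{3\gamma\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\Big(\frac12+2C\Big)NGD\sqrt{T+c}.\tag{4}$$

*(ii) (Strongly convex case) If Assumption 5 also holds and $\eta_t=\frac1{\mu(t+c)}$ with $c\ge\frac{16}{3\gamma\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\frac N2\mu cD^2+\frac{CNG^2}{\mu}\ln\Big(1+\frac Tc\Big).\tag{5}$$

The proof, in Appendix B, views (2) as an exact gossip step plus a perturbation. Lemma 1 bounds the regret by the size of that perturbation and the disagreement between agents. Lemma 2 shows by induction that, in root mean square, the perturbation is at most twice the largest possible gradient step.

Replacing $C$ by $H$ in (4) gives exactly [1, Theorem 1(i)]. Part (ii) of that theorem is printed as

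$$\mathbb E\,\mathrm R(j,T)\le\mu cD^2+\frac{HNG^2}{\mu}\ln(T+c).\tag{6}$$

Inequality (5) implies (6) with its first term multiplied by $N/2$. This factor is present in equation (36) of [1] and is lost when equation (38) there is substituted. The next result shows when it can be omitted.

**Proposition 1.** *Consider the setting of Theorem 1(ii).*

*(i) The printed bound (6) holds if $2c\le H\ln c$, and in particular if $\frac{16}{3\gamma\delta}\le c\le\frac{12}{(\gamma\delta)^2}$.*

*(ii) If $N\ge3$ and $c>12H\ln(7c)$, there is an instance on which (6) fails.*

**Remark 1.** Since $\beta\le2$, the stepsize $\gamma=\delta\omega/80$ always satisfies (3). It gives $C=\mathcal O(\omega^{-1}\delta^{-2}\sqrt N)$. In the convex case one may also divide $\eta_t$ by $\sqrt C$, and then (13) below gives the bound $\frac52\sqrt C\,NGD\sqrt{T+c}$. This yields the last row of Table 1, whose powers of $\omega$ are those of the lower bounds in [7].

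## 3 Bandit Feedback

The bandit bounds of [1] follow from the same lemmas by the smoothing technique of [15, 16]. Let $\mathcal B$ be the unit ball.

**Assumption 6.** *$\mathcal K$ is closed and convex, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$. The losses are fixed in advance. On $\mathcal K$ they are convex, $l$-Lipschitz, and at most $B$ in absolute value.*

Fix $0<\epsilon\le r$ and draw independent uniform unit vectors $u_i^t$. Run (2) on the set $(1-\epsilon/r)\mathcal K$ with one of the estimators

$$g_i^t=\frac d\epsilon f_i^t(x_i^t+\epsilon u_i^t)u_i^t,\qquad g_i^t=\frac d{2\epsilon}\big(f_i^t(x_i^t+\epsilon u_i^t)-f_i^t(x_i^t-\epsilon u_i^t)\big)u_i^t.$$

For the two-point estimator, the regret $\mathrm R_2$ replaces $f_i^t(x_j^t)$ in (1) by the average of $f_i^t(x_j^t\pm\epsilon u_j^t)$.

**Corollary 1.** *Let Assumptions 1, 2 and 6 hold, together with Assumption 5 in the strongly convex case. Put $D=2R$. Put $G=dB/\epsilon$ for the one-point estimator and $G=dl$ for the two-point estimator. Choose the stepsizes as in Theorem 1, and let $\Gamma$ be the corresponding right side of (4) or (5). Then the two estimators give, respectively,*

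$$\mathbb E\,\mathrm R(j,T)\le\Gamma+2(l+B/r)\epsilon NT,\qquad\mathbb E\,\mathrm R_2(j,T)\le\Gamma+(3+R/r)l\epsilon NT.$$

Substituting the values of $\epsilon$ from [1] and using $C\le H$ recovers Theorems 2 and 3 there, with the same factor $N/2$ on their additive term $4\mu cR^2$.

## 4 Conclusions

The regret bounds of DC-DOGD follow from nonexpansiveness of the projection, the triangle inequality, and the usual telescoping sum. The high powers of $1/\omega$ in [1] come from the analysis and the tuning, since the same update rule achieves the last row of Table 1. Our argument does not reach the nearly linear dependence on $N$ of the blocked algorithms in [7–9].

## A Basic Inequalities

Stack the agents' vectors as $Y=(y_1,\dots,y_N)\in\mathbb R^{Nd}$. Let $P$ apply $P_{\mathcal K}$ to each block. Let $J$ be the orthogonal projector that subtracts the mean $\frac1N\sum_iy_i$ from each block, so that $\|JY\|$ measures disagreement. Put $L=(I_N-A)\otimes I_d$ and $W=I-\gamma L$, where $0<\gamma\le1$.

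**Fact 1.** *We have $L=JL=LJ$, $\|L\|_2=\beta\ge\delta$, $\|W\|_2\le1$, and $\|JWY\|\le(1-\gamma\delta)\|JY\|$.*

Indeed, the symmetric matrix $L$ vanishes on the kernel of $J$. On the range of $J$, the eigenvalues of $L$ and $W$ are $1-\lambda_k$ and $1-\gamma+\gamma\lambda_k$, where $|\lambda_k|\le1-\delta$.

**Fact 2.** *For all $Y$ and all $U\in\mathcal K^N$, we have $\|P(Y)-U\|\le\|Y-U\|$ and $\|JP(Y)\|\le\|JY\|$.*

Both hold because $P_{\mathcal K}$ is nonexpansive. For the second, use $\|JY\|^2=\frac1{2N}\sum_{i,k}\|y_i-y_k\|^2$.

**Fact 3** (Minkowski and Cauchy–Schwarz)**.** *For random vectors, $\|Y\|_{\mathbb E}:=(\mathbb E\|Y\|^2)^{1/2}$ obeys the triangle inequality, and $\mathbb E[\|Y\|\|Z\|]\le\|Y\|_{\mathbb E}\|Z\|_{\mathbb E}$.*

## B Proofs of Section 2

Let $X^t,\hat X^t,g^t$ be the stacked decisions, replicas and gradients. Define

$$p=\gamma\delta,\qquad b_t=\sqrt NG\eta_t,\qquad E^t=X^t-\hat X^{t+1},\qquad Z^t=\gamma LE^t-\eta_tg^t.$$

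Then $X^t\in\mathcal K^N$ and $\|\eta_tg^t\|\le b_t$, and the decision update in (2) reads

$$X^{t+1}=P(WX^t+Z^t).\tag{7}$$

Set $\mu=0$ in the convex case, and set $1/\eta_0=0$. The first lemma holds for every outcome of the compressor.

**Lemma 1.** *If $\frac1{\eta_t}-\frac1{\eta_{t-1}}\ge\mu$ for all $t\ge1$, then*

$$\mathrm R(j,T)\le\frac{ND^2}2\Big(\frac1{\eta_T}-\mu T\Big)+\sum_{t=1}^T\left(2NG\|JX^t\|+\frac{2\|JX^t\|(\|Z^t\|+b_t)+\|Z^t\|^2}{2\eta_t}\right).\tag{8}$$

*Proof.* Let $x^*$ attain the minimum in (1). Put $X^*=(x^*,\dots,x^*)$ and $\Phi_t=\|X^t-X^*\|^2\le ND^2$. Since $WX^*=X^*$, Facts 1 and 2 give

$$\Phi_{t+1}\le\|W(X^t-X^*)+Z^t\|^2\le\Phi_t+2\langle X^t-X^*,WZ^t\rangle+\|Z^t\|^2.$$

The vector $WZ^t+\eta_tg^t$ has norm at most $\|Z^t\|+b_t$. It equals $\gamma L(E^t-Z^t)$, so it lies in the range of $J$. Its inner product with $X^t-X^*$ therefore equals its inner product with $JX^t$. Hence

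$$2\eta_t\langle g^t,X^t-X^*\rangle\le\Phi_t-\Phi_{t+1}+2\|JX^t\|(\|Z^t\|+b_t)+\|Z^t\|^2.\tag{9}$$

Next, $f_i^t(x_j^t)-f_i^t(x_i^t)\le G\|x_j^t-x_i^t\|\le2G\|JX^t\|$. Together with (strong) convexity at $x_i^t$, this gives

$$\sum_{i=1}^N\big(f_i^t(x_j^t)-f_i^t(x^*)\big)\le2NG\|JX^t\|+\langle g^t,X^t-X^*\rangle-\frac\mu2\Phi_t.\tag{10}$$

Insert (9) into (10) and sum over $t$. The terms containing $\Phi$ add up to at most

$$\frac12\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\mu\Big)\Phi_t\le\frac{ND^2}2\Big(\frac1{\eta_T}-\mu T\Big).\qquad\square$$

The second lemma bounds the two random quantities in (8).

**Lemma 2.** *If (3) holds and $\eta_{t+1}\ge(1-p/4)\eta_t$ for all $t\ge1$, then for $1\le t\le T$,*

$$\|JX^t\|_{\mathbb E}\le\frac{3b_t}p,\qquad\gamma\beta\|E^t\|_{\mathbb E}\le b_t,\qquad\|Z^t\|_{\mathbb E}\le2b_t.\tag{11}$$

*Proof.* The third bound follows from the second and the definition of $Z^t$. We prove the first two by induction. They hold at $t=1$, because $X^1=\hat X^1=0$ and Assumption 2 forces $Q(0)=0$ almost surely. Suppose that (11) holds at time $t$.

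*Disagreement.* By (7) and Facts 1–3,

$$\|JX^{t+1}\|_{\mathbb E}\le(1-p)\frac{3b_t}p+2b_t=\Big(1-\frac p3\Big)\frac{3b_t}p\le\frac{3b_{t+1}}p.$$

*Compression error.* Fact 2 with $U=X^t$, together with $L=LJ$ and $\delta\le\beta$, bounds the step length:

$$\|X^{t+1}-X^t\|_{\mathbb E}\le\|Z^t-\gamma LJX^t\|_{\mathbb E}\le2b_t+\frac{3\beta}\delta b_t\le\frac{5\beta}\delta b_t.\tag{12}$$

By (2), $E^{t+1}$ is the error made in compressing the blocks of $X^{t+1}-\hat X^{t+1}=E^t+(X^{t+1}-X^t)$. Apply Assumption 2 conditionally on this vector, and then use (11) and (12):

$$\gamma\beta\|E^{t+1}\|_{\mathbb E}\le\sqrt{1-\omega}\,\Big(1+\frac{5\gamma\beta^2}\delta\Big)b_t\le\Big(1-\frac\omega2+\frac\omega4\Big)b_t\le b_{t+1}.$$

The middle inequality uses $\sqrt{1-\omega}\le1-\omega/2$ and (3). The last uses $p\le\gamma\le\omega$. $\square$

**Proof of Theorem 1**

Under the hypotheses of the two lemmas, Fact 3 and (11) bound the expectation of the $t$-th summand in (8) by

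$$\frac{6NGb_t}p+\Big(\frac9p+2\Big)\frac{b_t^2}{\eta_t}\le CNG^2\eta_t.$$

Therefore

$$\mathbb E\,\mathrm R(j,T)\le\frac{ND^2}2\Big(\frac1{\eta_T}-\mu T\Big)+CNG^2\sum_{t=1}^T\eta_t.\tag{13}$$

Both stepsize schedules satisfy the hypothesis of Lemma 1. They also satisfy that of Lemma 2: with $s=\frac12$ in case (i) and $s=1$ in case (ii), Bernoulli's inequality gives

$$\frac{\eta_{t+1}}{\eta_t}=\Big(1+\frac1{t+c}\Big)^{-s}\ge1-\frac sc\ge1-\frac{3p}{16}.$$

Now (4) and (5) follow from (13), since $\sum_{t\le T}(t+c)^{-1/2}\le2\sqrt{T+c}$ and $\sum_{t\le T}(t+c)^{-1}\le\ln(1+T/c)$.

It remains to compare with the constants of [1]. Dropping nonnegative terms, and using $\omega+1\le2\le\omega+2$, we get

$$H\ge\frac{4\sqrt{3N}}p+\frac{24}{p^2}\ge C,\qquad\gamma_0\le\frac{\delta^3\omega^2}{\delta^3\omega+576\beta^4(1-\omega)}\le\omega.\tag{14}$$

By the AM–GM inequality, the last denominator is at least $48\beta^2\sqrt{\delta^3\omega(1-\omega)}$. So $48\gamma_0\beta^2\sqrt{1-\omega}\le(\delta\omega)^{3/2}\le\delta\omega$, and $\gamma_0$ satisfies (3). $\square$

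**Proof of Proposition 1**

(i) For $x,y\in\mathcal K$, we have

$$\mu\|x-y\|^2\le\langle\nabla f_i^t(x)-\nabla f_i^t(y),x-y\rangle\le2G\|x-y\|,$$

so $\mathcal K$ has diameter at most $2G/\mu$. The stepsizes do not involve $D$, so we may use (5) with $D=2G/\mu$. If $2c\le H\ln c$, this gives

$$\mathbb E\,\mathrm R(j,T)\le\frac{NG^2}\mu\Big(2c+H\ln\Big(1+\frac Tc\Big)\Big)\le\frac{HNG^2}\mu\ln(T+c).$$

When $\frac{16}{3p}\le c\le\frac{12}{p^2}$, we have $\ln c>1$, and $2c\le H$ by (14).

(ii) Take $\mathcal K=[0,1]$ and $f_i^t(x)=\frac12(x-1)^2$, so that $\mu=G=D=1$. Let $Q$ be the identity, which satisfies Assumption 2 for every $\omega$. All agents then have the same iterates, and (2) gives $1-x_i^t=c/(t+c-1)$. For $T=\lceil5c\rceil$,

$$\mathrm R(j,T)=\frac N2\sum_{t=1}^T\frac{c^2}{(t+c-1)^2}\ge\frac{Nc^2}2\Big(\frac1c-\frac1{T+c}\Big)\ge\frac{5Nc}{12}.$$

Since $N\ge3$ and $T+c\le7c$, the right side of (6) is at most $Nc/3+NH\ln(7c)$. This is less than $5Nc/12$. $\square$

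## C Proofs of Section 3

**Proof of Corollary 1**

Put $\zeta=\epsilon/r$. All queries are feasible, because $(1-\zeta)\mathcal K+\epsilon\mathcal B\subseteq\mathcal K$. On $(1-\zeta)\mathcal K$, define $\hat f_i^t(x)=\mathbb E_vf_i^t(x+\epsilon v)$ with $v$ uniform in $\mathcal B$. This function inherits (strong) convexity and differs from $f_i^t$ by at most $l\epsilon$.

By [15, Lemma 1], $\nabla\hat f_i^t(x)=\frac d\epsilon\mathbb E_u[f_i^t(x+\epsilon u)u]$ for $u$ uniform on the unit sphere. Since $u$ and $-u$ have the same law, both estimators are conditionally unbiased for $\nabla\hat f_i^t(x_i^t)$. Both have norm at most $G$ at every point, so $\|\nabla\hat f_i^t\|\le G$.

Lemma 2 and (9) use nothing about $g_i^t$ except $\|g_i^t\|\le G$, and (9) holds for any feasible comparator. By unbiasedness, (10) holds in expectation for the losses $\hat f_i^t$ and the deterministic comparator $(1-\zeta)x^*$. The proof of Theorem 1 therefore gives

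$$\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big(\hat f_i^t(x_j^t)-\hat f_i^t((1-\zeta)x^*)\big)\le\Gamma.$$

In each of the $NT$ terms, replacing $\hat f_i^t$ by $f_i^t$ costs at most $2l\epsilon$. Replacing $(1-\zeta)x^*$ by $x^*$ costs at most $\zeta\min\{2B,lR\}$, by convexity and Lipschitz continuity. For $\mathrm R_2$, moving from $x_j^t$ to the two query points costs at most a further $l\epsilon$. Adding these costs proves both bounds. $\square$
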